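# Pareto-optimal Fairness-Utility Amortizations in Polylogarithmic Time: Local Access to the Expohedron

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random rankings of $n$ items that are Pareto-optimal for user utility and fairness of exposure in a Position Based Model. Kletti, Renders and Loiseau compute the Pareto curve in $O(n^2\log n)$ time, and decompose any one of its points into at most $n$ rankings in the same time. Results from scheduling and isotonic regression lower the cost per point to $O(n)$ on sorted data.

We go below this linear cost. We give a Carathéodory decomposition in which any entry of any ranking is computed from prefix sums in $O(\log^2 n)$ time. One structure of size $O(n)$ then provides such a decomposition for every point of the Pareto curve. We also show that a Pareto-optimal ranking can be sampled exactly without computing the curve, or even the point. For DCG exposures an entry takes $O(\log^4 n)$ expected time, although computing a single coordinate of the point requires reading $\Omega(n)$ prefix sums. This sampler accepts arbitrary target exposures and supports updates of the items in $O(\log n)$ time.

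## 1 Introduction

A system that always sorts items by relevance can give very different exposures to items of nearly equal merit. The usual remedy is to vary the ranking across repetitions of a query, so that the average exposures approach a fair target [4]. The operator must then choose a trade-off between fairness and utility, and find a distribution over rankings that realizes it.

Kletti, Renders and Loiseau [1] solve both problems in the *expohedron*, the polytope of achievable exposure vectors. Their Theorem 2 writes any point as a convex sum of at most $n$ rankings. Their Theorem 3 finds the Pareto curve when the target is feasible and ordered like the relevances. Each algorithm takes $O(n^2\log n)$ time.

As Section 2 explains, known results reduce the cost of handling one point to $O(n)$ after sorting. This is optimal if the whole point must be written down. A user, however, sees only the first few entries of one ranking, and the linear cost is paid again whenever the trade-off or a relevance value changes. In this paper we show that it can be avoided. We make three contributions.

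1. We construct a decomposition of any point into at most $n$ rankings in which any entry is found in $O(\log^2 n)$ worst-case time, by reading $O(\log n)$ prefix sums of the point. Moreover, each item visits at most $\lceil\log_2 n\rceil+1$ ranks (Theorem 1).
2. In the setting of [1], after one $O(n\log n)$ preprocessing, the same time bound holds for every Pareto-optimal point, with the trade-off chosen at query time (Theorem 2).
3. With no preprocessing beyond prefix sums, we sample a ranking whose expected exposure is exactly a prescribed Pareto-optimal point. An entry takes $O(\log^3 n\,\log(n\kappa))$ expected time, where $\kappa$ depends only on the exposure model and is polynomial in $n$ for DCG (Theorem 3). This gives a fully dynamic algorithm (Corollary 1).

## 2 Related work

*Expohedra.* The approach of [1] was extended to cascade-type exposure models in [2] and to groups of items in [3]. Explicit $O(n^2)$ decompositions are known for the permutahedron [5], for general position weights [6], and for the single machine scheduling polytope [7].

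*Preemptive scheduling.* Decomposing a point $x$ amounts to scheduling jobs of sizes $x_i$ in unit time on machines whose speeds are the position exposures. Gonzalez and Sahni [8] do this in $O(n)$ time on sorted data. Thus a compact linear-time decomposition is not new, and theirs is the closest result to Theorem 1. We borrow their idea of composite machines, which we call slots. Their construction treats the jobs one after another, so one entry may depend on $\Omega(n)$ earlier steps. Martel [10] gives a polylogarithmic-time parallel algorithm for the same problem, with at least linear total work. We do not claim divide and conquer for this problem as new; our point is that a single branch can be followed in polylogarithmic time.

The distribution in Section 6 is the level algorithm of Horvath, Lam and Sethi [9], applied to a vector that need not be feasible. A similar merging of tied coordinates appears in [6]. What we add is a way to evaluate one random instant of that process in sublinear time.

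*Projections.* Projection on the expohedron reduces to isotonic regression and takes $O(n)$ time after sorting [11, 12]. Following such a regression along a parameter with a priority queue is standard [13], and we use that technique in Section 5.

*Local algorithms.* Our queries are those of local computation algorithms [14]: all answers obtained from one seed must describe one solution. Algorithm 3 combines branch and bound with chord estimates [15] and the hull maintenance of Overmars and van Leeuwen [16]. We know of no earlier sublinear-time algorithm for either problem of [1].

## 3 Model and problem statement

*Exposure.* The ranks have exposures $\gamma_1\ge\dots\ge\gamma_n$, not all equal. A ranking $\pi$ gives item $i$ the rank $\pi(i)$ and the exposure $\gamma_{\pi(i)}$. The expohedron $\Pi$ is the set of expected exposure vectors of random rankings. We write
$$g_r=\gamma_r-\gamma_{r+1}\quad(r<n),\qquad g_n=0,\qquad \kappa=\frac{\gamma_1-\gamma_n}{\min\{g_r: g_r>0\}} .$$
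For DCG, where $\gamma_k=1/\log_2(k+1)$, we have $\kappa=O(n\log^2 n)$. For $L$-bit integer exposures, $\kappa\le 2^L$.

*Objective.* Given relevances $\rho$ and a target exposure $a$, we maximize $U(x)=\rho^\top x$ and minimize $F(x)=\|x-a\|_2$ over $x\in\Pi$. For $\lambda\ge0$, let
$$x(\lambda)=\arg\min_{x\in\Pi}\ \tfrac12F(x)^2-\lambda U(x).$$
This is the Euclidean projection of $y=a+\lambda\rho$ on $\Pi$. The *zone assumption* of [1] says that one permutation sorts both $a$ and $\rho$. We state it where we use it. We never require $a\in\Pi$.

*Access.* Items are numbered so that the vector under consideration, $x$ or $y$, is non-increasing. Capital letters denote prefix sums: $G_t=\gamma_1+\dots+\gamma_t$ with $G_0=0$, and likewise $X,Y,A,R$ for $x,y,a,\rho$. The table $G$ is computed once per exposure model.

A *probe* reads one prefix sum of $x$ or $y$. Under the zone assumption $Y_t=A_t+\lambda R_t$, so two tables answer the probes for every $\lambda$. An *entry* of a ranking is the rank of a given item, or the item at a given rank. Probes, arithmetic operations and uniform draws from $[0,1)$ have unit cost.

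## 4 The expohedron and a local Carathéodory decomposition

### 4.1 Properties of the expohedron

*Majorization.* We write $z\prec c$ if the two vectors have the same total and, for every $j$, the $j$ largest entries of $z$ sum to at most the $j$ largest entries of $c$. Equivalently, the $j$ smallest entries of $z$ sum to at least the $j$ smallest of $c$. By Rado's theorem [17], $\Pi=\{x:x\prec\gamma\}$.

*Chords.* For a sequence $V_0,\dots,V_n$ and $i<t<j$, let
$$\Delta_{i,t,j}V=V_t-\frac{(j-t)V_i+(t-i)V_j}{j-i}$$
be the height of $V_t$ above the chord from $i$ to $j$. It vanishes on affine sequences and is nonnegative on concave ones. Since $G_t=\gamma_1t-\sum_r g_r\max(t-r,0)$, evaluating each term gives
$$\Delta_{i,t,j}G=\sum_{i<r<j}g_r\,\frac{(\min(t,r)-i)\,(j-\max(t,r))}{j-i}. \tag{1}$$
The *hull* $\widehat V$ is the least concave function on $[0,n]$ with $\widehat V_t\ge V_t$ for all integers $t$.

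*Pareto-optimal points.* The next lemma is standard; part (b) is the reduction used in [11, 12].

**Lemma 1.** *(a) The Pareto-optimal points are the points $x(\lambda)$, $\lambda\ge0$.*

*(b) If $y$ is non-increasing and $H=Y-G$, then the projection $x$ of $y$ on $\Pi$ is non-increasing and satisfies $X_t=Y_t-\widehat H_t$.*

*Proof.* (a) Each $x(\lambda)$ is a unique minimizer, hence Pareto-optimal. The map $\lambda\mapsto x(\lambda)$ is continuous, bounded, and affine on each of finitely many intervals. It is therefore eventually constant, and its final value maximizes $U$.

Let $x$ be Pareto-optimal. If $U(x)\le U(x(0))$, take $\lambda=0$. Otherwise take $\lambda$ with $U(x(\lambda))=U(x)$. In both cases $x(\lambda)$ is at least as good as $x$ in both objectives. Their objective values are then equal, and uniqueness gives $x=x(\lambda)$.

(b) Let $\mu_t=\widehat H_t-\widehat H_{t-1}$, which is non-increasing, and define $x=y-\mu$. Then $X\le G$, with equality at $0$, at $n$, and wherever $\mu_t>\mu_{t+1}$. If $\mu_t=\mu_{t+1}$, then $x_t\ge x_{t+1}$ because $y$ is sorted. Otherwise $X_t=G_t$ and $X_{t\pm1}\le G_{t\pm1}$ give $x_t\ge\gamma_t\ge\gamma_{t+1}\ge x_{t+1}$. So $x$ is sorted and lies in $\Pi$. For any $x'\in\Pi$,
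$$(y-x)^\top(x'-x)=\sum_{t<n}(\mu_t-\mu_{t+1})(X'_t-X_t)\le0,$$
since $X'_t\le G_t=X_t$ in every nonzero term. This characterizes the projection. ∎

### 4.2 Carathéodory decomposition

We split the items into two halves and share the available exposures between them. The next lemma shows that a single transfer between two exposures makes both halves feasible. It also shows that this transfer depends on only two numbers describing the items.

**Lemma 2.** *Let $z,c\in\mathbb R^N$ be non-increasing with $z\prec c$, and let $1\le m<N$. Put $Z_j=z_1+\dots+z_j$ and $q=\#\{j:c_j\ge z_m\}$. For integers $p$ with $\max(0,m+q-N)\le p\le\min(m,q)$, define*
$$T_p=\{1,\dots,p\}\cup\{q+1,\dots,q+m-p\},\qquad W(p)=\sum_{j\in T_p}c_j .$$
*Then $W$ is increasing, and there is a largest $p$ with $W(p)\le Z_m$. For this $p$, put $\delta=Z_m-W(p)$, $\alpha=p+1$ and $\beta=q+m-p$.*

*If $\delta>0$, then $\alpha\notin T_p$, $\beta\in T_p$ and $\delta<c_\alpha-c_\beta$. In that case, raise $c_\beta$ and lower $c_\alpha$ by $\delta$. Let $c'$ be the resulting entries indexed by $T_p$, and $c''$ the others. Then*
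$$(z_1,\dots,z_m)\prec c'\qquad\text{and}\qquad(z_{m+1},\dots,z_N)\prec c''.$$

*Proof.* We have $W(p+1)-W(p)=c_{p+1}-c_{q+m-p}>0$, because $p+1\le q<q+m-p$. At the largest admissible $p$ we have $T_p=\{1,\dots,m\}$, so $W(p)\ge Z_m$.

At the smallest admissible $p$ we have $W(p)\le Z_m$. Indeed, if $p=0$, all entries indexed by $T_p$ are below $z_m$. If $p=m+q-N$, the other $N-m$ entries are at least $z_m$, so they sum to at least $Z_N-Z_m$. This proves the claims about $p$ and $\delta$. The totals of $c'$ and $c''$ are correct by construction.

For $j\le m$, we exhibit $j$ entries of $c'$ with sum at least $Z_j$. If $j\le p$, take $c_1,\dots,c_j$. If $j>p$, note that $c'$ has at least $m-p-1\ge m-j$ unmodified entries below $z_m$. Removing $m-j$ of them leaves a sum of at least $Z_m-(m-j)z_m\ge Z_j$.

For $j\le N-m$, we exhibit $j$ entries of $c''$ with sum at most $Z_N-Z_{N-j}$. The indices of $c''$ are $\{p+1,\dots,q\}\cup\{\beta+1,\dots,N\}$. If $j\le N-\beta$, take the last $j$ entries of $c$. Otherwise $N-m-j\le q-p-1$, so we can remove $N-m-j$ unmodified entries that are at least $z_m$. This leaves a sum of at most $Z_N-Z_m-(N-m-j)z_m\le Z_N-Z_{N-j}$. ∎

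To turn transfers into rankings, we use a seed $u\in[0,1)$. A *slot* is a step function $f:[0,1)\to\{1,\dots,n\}$, and its *value* is $\int_0^1\gamma_{f(u)}\,du$. Suppose the slots $f_\alpha,f_\beta$ have values $c_\alpha,c_\beta$, and $0<\delta<c_\alpha-c_\beta$. By continuity there is a smallest $\theta\in(0,1)$ with
$$\int_0^\theta\big(\gamma_{f_\alpha(u)}-\gamma_{f_\beta(u)}\big)\,du=\delta. \tag{2}$$
Exchanging the two functions on $[0,\theta)$ transfers exactly $\delta$ from the first slot to the second.

> **Algorithm 1: Split.** The input is $N$ consecutive items, with exposures $z$, and $N$ slots sorted by non-increasing value $c$, with $z\prec c$. The root call has all the items and the constant slots $1,\dots,n$.
>
> 1. If $N=1$, give the slot to the item and stop.
> 2. Set $m=\lceil N/2\rceil$ and find $q,p,\delta$ as in Lemma 2.
> 3. If $\delta>0$, solve (2) and exchange $f_\alpha$ and $f_\beta$ on $[0,\theta)$.
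> 4. Pass the slots indexed by $T_p$ to the first $m$ items, and the other slots to the remaining items. Move each modified slot to its sorted position, and recurse.

Let $f_i$ be the slot given to item $i$, and define $\pi_u(i)=f_i(u)$.

**Theorem 1.** *Let $x\in\Pi$ be non-increasing. Then:*

1. *Every $\pi_u$ is a ranking, and $\int_0^1\gamma_{\pi_u(i)}\,du=x_i$ for all $i$.*
2. *There are at most $n$ distinct rankings $\pi_u$, and each item takes at most $\lceil\log_2n\rceil+1$ distinct ranks.*
3. *Given $u$, any entry of $\pi_u$ is computed with $O(\log n)$ probes and $O(\log^2n)$ time.*
4. *All the slots $f_i$ are computed in $O(n)$ total time.*

*Proof.* An exchange permutes ranks at each fixed $u$, so $\pi_u$ is a ranking. Lemma 2 maintains $z\prec c$, and at a leaf this says that $f_i$ has value $x_i$. This proves (1).

Each of the $n-1$ internal calls creates at most one time $\theta$. These times cut $[0,1)$ into at most $n$ intervals on which $\pi_u$ is constant. A slot at depth $d$ can jump only at the times created by the $d$ ancestors of its call. The depth is at most $\lceil\log_2n\rceil$, which proves (2).

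For the running time, we store a sorted list of slots as a sequence of *segments*. A segment is either a run of constant slots with consecutive ranks, stored by its endpoints, or a single modified slot, stored with its value and a pointer to its pieces. The root has one segment. A call cuts its list in $O(1)$ places and reinserts at most two slots. Its two children together therefore have only $O(1)$ more segments than it has. Hence a call at depth $d$ has $b=O(d+1)$ segments, and all calls at depth $d$ together have $O(2^d)$.

Consider one call. It obtains $z_m$ and $Z_m$ with $O(1)$ probes. Using the table $G$, it computes the cumulative lengths and values of its segments in $O(b)$ time. Any entry or prefix sum of $c$ then costs $O(1)$ once its segment is known.

We find $q$ and the two reinsertion positions by scanning the segments and bisecting within one run. To find $p$, note that the indices $p$ and $q+m-p$ move monotonically in opposite directions. One scan evaluates $W$ at the $O(b)$ values of $p$ where either index reaches a segment boundary. Between two such values we bisect at $O(1)$ cost per step. The call thus takes $O(b+\log N)$ time, plus time linear in the number of pieces of $f_\alpha$ and $f_\beta$ for step 3. This is $O(\log n)$.

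To find the rank of an item, we execute only the calls containing that item. To find the item at rank $r$, we follow the slot $f$ with $f(u)=r$. It starts at index $r$, and it switches between $f_\alpha$ and $f_\beta$ when it is one of them and $u<\theta$. Its child and its new index are determined by $T_p$ and the reinsertion position. Both queries execute $O(\log n)$ calls, which proves (3).

Finally, an exchange adds at most two pieces in total, so the modified slots at depth $d$ have $O(2^d)$ pieces altogether. Depth $d$ therefore costs $O(2^d(1+\log\lceil n/2^d\rceil))$. Summing over $d\le\lceil\log_2n\rceil$ gives $O(n)$. ∎

The weights of the rankings are the gaps between the sorted times $\theta$. The decomposition can therefore also be delivered by balanced words, as in [1].

## 5 Decomposing the whole Pareto curve

In this section we make the zone assumption. Theorem 1 needs only a few prefix sums of $x(\lambda)$. By Lemma 1, these are determined by the hull of
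$$H_t(\lambda)=A_t-G_t+\lambda R_t.$$
We record, for each index, the value of $\lambda$ at which it joins this hull.

> **Algorithm 2: Thresholds.**
>
> 1. Start with the list $0,1,\dots,n$. An interior element $k$ with list neighbours $i,j$ has the key $\sup\{\lambda\in\mathbb R:\Delta_{i,k,j}H(\lambda)<0\}\in[-\infty,+\infty]$.
> 2. While an interior element remains, delete one with the largest key, say $k$, and update its neighbours' keys. Let $\tau_k$ be the smallest key deleted so far, including that of $k$.

**Theorem 2.** *Under the zone assumption, one can build in $O(n\log n)$ time a structure of size $O(n)$ with the following property. Every Pareto-optimal point $x(\lambda)$ has a decomposition into at most $n$ rankings $\pi_{\lambda,u}$, and any entry of $\pi_{\lambda,u}$ is returned in $O(\log^2n)$ worst-case time from $\lambda$ and $u$.*

*Proof.* Sorting, forming prefix sums, and running Algorithm 2 with a heap take $O(n\log n)$ time. Since $R$ is concave, $\Delta_{i,k,j}H(\lambda)$ is affine and non-decreasing in $\lambda$. It is therefore negative exactly when $\lambda$ is below the key of $k$.

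Fix $\lambda$, and pause the algorithm the first time no key exceeds $\lambda$. The surviving elements are $0$, $n$ and those with $\tau_k\le\lambda$. Consider the polygonal line through the points $(t,H_t(\lambda))$ of the list. Every earlier deletion raised it, so it lies above all the original points. It is now concave, and its vertices are original points. Hence it is $\widehat H(\lambda)$.

Store the $\tau_k$ at the leaves of a balanced tree of minima. Given $t$ and $\lambda$, we find the nearest surviving element on each side of $t$ in $O(\log n)$ time. Interpolation gives $\widehat H_t(\lambda)$, and Lemma 1 gives $X_t(\lambda)$. Theorem 1 makes $O(\log n)$ such probes per entry. ∎

## 6 Sampling without the Pareto curve

The structure of Theorem 2 uses the zone assumption and must be rebuilt when an item changes. We now work directly with probes to $y=a+\lambda\rho$, for an arbitrary target $a$. In this model the point $x(\lambda)$ cannot be computed quickly.

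**Proposition 1.** *Let $\gamma$ be strictly decreasing. Computing $x_1(\lambda)$ with success probability $2/3$ requires $\Omega(n)$ probes, even for a feasible target satisfying the zone assumption.*

*Proof.* Let $a$ be the centre of $\Pi$ and $\eta=\min_{r<n}g_r$. Consider the vector $\gamma$ and, for $2\le t<n$, the vector obtained from $\gamma$ by adding $\eta$ to entry $t$ and subtracting $\eta$ from entry $t+1$. All these vectors are sorted. Adding a constant to $y$ does not change its projection, so a common shift and scaling turn them into relevance vectors in $[0,1]^n$ with a common $\lambda$.

The prefix sums of the $t$-th vector differ from $G$ only at $t$. By Lemma 1, the first coordinate of its projection is $\gamma_1-\eta/t$, whereas for $\gamma$ it is $\gamma_1$. The algorithm must thus solve unordered search among $n-2$ positions. ∎

### 6.1 A ranking with two seeds

For $s\in[0,1)$, put $h^s_t=Y_t-sG_t$. The maximal linear pieces $[i,j]$ of its hull partition the items into *blocks* $\{i+1,\dots,j\}$.

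Given also $u\in[0,1)$, we define a ranking $\pi_{s,u}$. In a block on which $\gamma$ is not constant, item $k$ receives the cyclically shifted rank
$$i+1+\big((k-i-1+\lfloor u(j-i)\rfloor)\bmod(j-i)\big). \tag{3}$$
In any other block, item $k$ receives rank $k$.

Call $s$ *regular* if $\Delta_{i,t,j}h^s\ne0$ whenever $\Delta_{i,t,j}G\neq0$. All but finitely many $s$ are regular.

**Lemma 3.** *If $s$ and $u$ are independent and uniform, the expected exposure vector of $\pi_{s,u}$ is the projection of $y$ on $\Pi$.*

*Proof.* Given $s$, the expected exposure of item $k$ is the mean $(G_j-G_i)/(j-i)$ of $\gamma$ over its block. The slope of the hull on $[k-1,k]$ is
$$\mu_k(s)=\frac{Y_j-Y_i-s(G_j-G_i)}{j-i},$$
and it is continuous in $s$. The blocks depend only on the signs of the numbers $\Delta_{i,t,j}h^s$, so they are constant between irregular values of $s$. The conditional expected exposure is therefore $-\mu_k'(s)$ for almost every $s$.

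Integrating gives $\mu_k(0)-\mu_k(1)$. Since $Y$ is concave, $\mu_k(0)=y_k$. By Lemma 1(b), $y_k-\mu_k(1)$ is the $k$-th coordinate of the projection. ∎

### 6.2 Finding a block

Fix $k$ and a regular $s$. Let $i(s)<k\le j(s)$ be the ends of the block of $k$, and let $\ell_s$ be the line extending that piece of the hull.

A *bridge* between two point sets separated by a vertical line is a pair of points, one from each set, whose line lies weakly above both sets. It suffices to find a bridge $(i,j)$ of $h^s$ between the indices $\{0,\dots,k-1\}$ and $\{k,\dots,n\}$. Indeed, if $\gamma$ is not constant on the block, then (1) and regularity show that $\ell_s$ touches only the two ends. In that case $(i,j)=(i(s),j(s))$. Otherwise $\gamma_{i+1}=\gamma_j$, and item $k$ stays in place. As a block uses its own ranks, (3) or its inverse answers both kinds of entry query.

We use an implicit binary tree of depth $O(\log n)$ on $\{0,\dots,n\}$. The children of the root are $\{0,\dots,k-1\}$ and $\{k,\dots,n\}$, and every other node with at least two indices is halved. For a node $D=\{p,\dots,q\}$, put $e_D(t)=\Delta_{p,t,q}G$ for $p<t<q$, and $e_D(p)=e_D(q)=0$.

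The algorithm maintains a partition of the indices into nodes, called *cells*. On a cell $D$ it uses the upper estimate
$$\bar h_t=h^s_t+s\,e_D(t).$$
On $D$ this is $Y$ minus an affine function, so it is concave.

> **Algorithm 3: Block.**
>
> 1. Start with the two children of the root as cells.
> 2. Find a bridge $(i,j)$ of $\bar h$ between the two children of the root. Call an endpoint $t$ *exact* if $e_D(t)=0$ for its cell $D$.
> 3. If both endpoints are exact, return $(i,j)$.
> 4. Replace each cell containing an inexact endpoint by its two children, and go to step 2.

The returned line lies above $\bar h\ge h^s$ and touches $h^s$ at $i$ and $j$, so the answer is correct. Appendix A implements each round in $O(\log^2n)$ time.

Call a non-root node $D$ *critical* at $s$ if some $t\in D$, called a *witness*, satisfies
$$e_D(t)>0\qquad\text{and}\qquad h^s_t+s\,e_D(t)\ge\ell_s(t).$$

**Lemma 4.** *Every round except the last splits a critical node.*

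*Proof.* Otherwise $\bar h\le\ell_s$ at both endpoints, with strict inequality at an inexact one. The current line would then be strictly below $\ell_s$ at $k-\frac12$. But it lies above all the points of $h^s$, hence above their hull, which equals $\ell_s$ on $[k-1,k]$. ∎

For an individual $s$ there may be many critical nodes. The key fact is that a node away from the ends of the block can be critical only for a short range of $s$.

**Lemma 5.** *For uniform $s$, the expected number of critical nodes is $O(\log n\,\log(n\kappa))$.*

*Proof.* We treat the nodes $D=\{p,\dots,q\}$ with $p\ge k$. The others follow by the reflection $t\mapsto n-t$, which preserves concavity and reverses the gaps $g_r$. Put
$$o=k-1,\qquad\Lambda_t=\sum_{o<r\le t}(r-o)g_r .$$
The sequence $\Lambda$ is non-decreasing, and the ratio of any two of its positive values is at most $n\kappa$.

For $p<t<q$, equation (1) gives the two bounds
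$$e_D(t)\le(t-p)\sum_{p<r<q}g_r\le\frac{t-p}{p-o}\,(\Lambda_q-\Lambda_p), \tag{4}$$
$$e_D(t)\le(q-t)\sum_{p<r<q}g_r\,\frac{r-p}{q-p}\le\frac{q-t}{q-o}\,(\Lambda_q-\Lambda_p). \tag{5}$$
In (5) we used $\frac{r-p}{q-p}\le\frac{r-o}{q-o}$. Keeping only the terms with $r\le p$ in (1) also gives
$$\Delta_{o,p,t}G\ge\frac{t-p}{t-o}\,\Lambda_p,\qquad\Delta_{o,t,q}G\ge\frac{q-t}{q-o}\,\Lambda_p. \tag{6}$$

Let $\Phi_s=\ell_s+sG$. Then $\Phi_s\ge Y$, with equality at $i(s)$ and $j(s)$. A witness $t$ at $s$ satisfies $\Phi_s(t)-Y_t\le e_D(t)$.

Take $s<s'$ and put $\psi=\Phi_{s'}-\Phi_s$. This is an affine function plus $(s'-s)G$, so it is concave. It is nonnegative at $i(s)$ and $j(s)$, hence between them; in particular $\psi(o)\ge0$. Also $\psi(j(s'))\le0$.

Suppose that $D$ is critical at both $s$ and $s'$. We claim that
$$(s'-s)\,\Lambda_p\le\Lambda_q-\Lambda_p \tag{7}$$
in each of the following cases.

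*Case 1: $j(s),j(s')\le p$.* Since $\psi(o)\ge0\ge\psi(j(s'))$ and $o<j(s')\le p$, concavity gives $\psi(p)\le0$. Let $t$ be a witness at $s$. Then $\psi(t)\ge Y_t-\Phi_s(t)\ge-e_D(t)$, and therefore
$$(s'-s)\,\Delta_{o,p,t}G=\Delta_{o,p,t}\psi\le\frac{p-o}{t-o}\,e_D(t).$$
Now (4) and (6) give (7).

*Case 2: $j(s),j(s')\ge q$.* Here $\psi(q)\ge0$. Let $t$ be a witness at $s'$. Then $\psi(t)\le\Phi_{s'}(t)-Y_t\le e_D(t)$, and therefore
$$(s'-s)\,\Delta_{o,t,q}G=\Delta_{o,t,q}\psi\le e_D(t).$$
Now (5) and (6) give (7).

If $\Lambda_p>0$, the values of $s$ at which $D$ is critical and $j(s)\le p$ thus form a set of diameter at most $\Lambda_q/\Lambda_p-1$. The same holds for $j(s)\ge q$. Since $\min(1,v-1)\le\log_2v$ for $v\ge1$,
$$\Pr[D\text{ is critical}]\le\Pr[p<j(s)<q]+2\log_2\frac{\Lambda_q}{\Lambda_p}.$$

Sum over the nodes of one depth, which are disjoint. The first terms add up to at most $1$, and the second to at most $2\log_2(n\kappa)$. A node with $\Lambda_q=0$ is never critical, by (4). At most one node has $\Lambda_p=0<\Lambda_q$. Each depth therefore contributes at most $2+2\log_2(n\kappa)$, and there are $O(\log n)$ depths. ∎

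**Theorem 3.** *For any target $a$, relevances $\rho$ and $\lambda\ge0$, the random ranking $\pi_{s,u}$ has expected exposure exactly $x(\lambda)$. Given only probes to the sorted vector $a+\lambda\rho$, any entry of $\pi_{s,u}$ is computed in expected time $O(\log^3n\,\log(n\kappa))$. For DCG this is $O(\log^4n)$.*

*Proof.* The expected exposure is given by Lemma 3. No node is split twice, so Lemmas 4 and 5 bound the expected number of rounds by $O(\log n\,\log(n\kappa))$. Each round costs $O(\log^2n)$. ∎

For geometric exposures $\kappa$ is exponential in $n$, but the top of the ranking remains cheap. Whenever the gaps $g_r$ are non-increasing, we have $\Lambda_n\le n^2\Lambda_k$, and fewer than $2k$ nodes lie to the left of $k$. The same proof then finds the item at rank $k$ in expected time $O((k+\log^2n)\log^2n)$, whatever $\kappa$ is.

### 6.3 Updates

**Corollary 1.** *Fix $\lambda$. One can insert an item, delete an item, or change its relevance and target in $O(\log n)$ worst-case time. At any moment, the first $K$ items of an exactly Pareto-optimal random ranking can be drawn in expected time $O(K\log^4n\,\log(n\kappa))$. If the zone assumption holds throughout, $\lambda$ may be chosen afresh for each ranking.*

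*Proof.* Keep the items in a balanced search tree ordered by $a_i+\lambda\rho_i$, with subtree sizes and subtree sums of $a$ and $\rho$. Under the zone assumption, order them lexicographically by $(\rho_i,a_i)$ instead, which sorts $y$ for every $\lambda\ge0$. An update, a probe, or the retrieval of the $t$-th item takes $O(\log n)$ time. Draw fresh seeds $(s,u)$ and apply Theorem 3 to ranks $1,\dots,K$. ∎

## 7 Conclusion

Entries of Pareto-optimal fair rankings can be produced in polylogarithmic time. With one preprocessing of the curve, the bound is worst-case, holds for every Position Based Model, and keeps the support of at most $n$ rankings from [1]. Without it, the bound holds in expectation, for arbitrary targets and under updates.

The second method may use more than $n$ rankings, and its general bound depends on $\log\kappa$. We do not know whether either limitation is necessary. Our bounds are asymptotic, and we have not evaluated the algorithms experimentally.

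## Appendix A. Maintaining bridges

We adapt the method of [16]. For every node with two children, we need a bridge of $\bar h$ between those children. If the node is contained in a cell, then $\bar h$ is concave on it, and the two adjacent middle indices form a bridge. For each proper ancestor of a cell we store a bridge.

Splitting a cell changes $\bar h$ only on that cell. We therefore recompute the bridges of that node and of its $O(\log n)$ ancestors, from the bottom up. It remains to compute one bridge in $O(\log n)$ time.

Let $P$ and $Q$ be nodes lying to the left and to the right of a half-integer $\xi$. Define
$$\varphi_P(v)=\max_{t\in P}\big(\bar h_t+v(\xi-t)\big),$$
and define $\varphi_Q$ likewise. The first function is strictly increasing and the second strictly decreasing. They meet at the slope $\sigma$ of the required bridge, and any two maximizers at $\sigma$ form such a bridge.

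Let $\sigma_P$ be the slope of the bridge between the children of $P$. That bridge gives $\varphi_P(\sigma_P)$ in constant time. If $\sigma\ge\sigma_P$, the left child of $P$ contains a maximizer at $\sigma$. If $\sigma\le\sigma_P$, the right child does. Replacing $P$ by that child preserves $\varphi_P(\sigma)$, and hence $\sigma$. The same holds for $Q$.

Monotonicity always decides one of these comparisons:

| | $\varphi_P(\sigma_P)\le\varphi_Q(\sigma_Q)$ | $\varphi_P(\sigma_P)>\varphi_Q(\sigma_Q)$ |
|---|---|---|
| $\sigma_P\le\sigma_Q$ | $\sigma\ge\sigma_P$ | $\sigma\le\sigma_Q$ |
| $\sigma_P>\sigma_Q$ | $\sigma\ge\sigma_Q$ | $\sigma\le\sigma_P$ |

If one node is a single index, its function can be evaluated anywhere, and we compare directly. Each step descends one level in constant time. After $O(\log n)$ steps both nodes are single indices, and they form the bridge.
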